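# The Reconstruction Weight of an Injective Flow Is a Spectral Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-form injective flows learn a manifold and a density on it, using a loss with an off-manifold Jacobian and a reconstruction weight $\beta$. The optimum is known for linear models. We ask what happens when the manifold may bend. For nearest-point encoders the loss is bounded below by an entropy, and we show that it can approach this bound only if $\beta$ matches the spectrum of the data's Langevin operator. For Gaussian data and fixed codimension we determine the optimal excess loss up to constant factors. For $\mathcal N(0,\sigma^2I_D)$ it vanishes as $D\to\infty$ exactly when $2\beta\sigma^2$ is an integer $m$. For $m\ge2$ the sharp rate is $1/D$, attained by manifolds defined by polynomials of degree $m$. For hypersurfaces and data with many independent blocks, the weights at which the excess vanishes recover the spectrum exactly.

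## 1 Introduction

A generative model with a bottleneck explains its data as a manifold plus noise. Injective flows learn the manifold and the distribution on it by combining a likelihood with a reconstruction error of weight $\beta$ (Brehmer & Cranmer, 2020; Caterini et al., 2021). Sorrenson et al. (2024) observed that sharply curved manifolds drive this objective to $-\infty$. They corrected it by evaluating the encoder Jacobian at the data point instead of at its reconstruction. They also solved the linear model, whose optimum passes through a phase transition as $\beta$ grows and ends at PCA.

The correction has no effect on a linear model, so these two analyses do not meet. We ask: *for which $\beta$ can a curved manifold fit given data under the corrected loss?*

A perfect fit means that the residual is Gaussian with variance $1/(2\beta)$ on almost every normal space. For standard Gaussian data in high dimension, two such descriptions are familiar. The data is a hyperplane plus noise of variance $1$, and it is approximately a sphere plus noise of variance $1/2$. We show that the list continues with $1/3,1/4,\dots$ and contains nothing else. For example, no hypersurface of any curvature or topology works for variance $2/3$. The integers enter as the eigenvalues of the Ornstein–Uhlenbeck operator.

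Our contributions are the following:

- We prove a dimension-free lower bound on the loss in terms of the spectrum of the data's Langevin operator (Section 4.1).
- We prove a converse for data with independent blocks. For hypersurfaces this gives an exact characterization (Section 4.2).
- For Gaussian data we find the optimal excess loss up to constants, jointly in $\beta$ and $D$, in every fixed codimension (Section 4.3).
- We show that for large $\beta$ and small codimension, every noised distribution is fitted almost perfectly by a manifold chosen without looking at it (Section 4.4).

## 2 Related work

**Theory of injective and free-form flows.** The closest result is the linear theorem of Sorrenson et al. (2024, Appendix C), which resembles extreme components analysis (Welling et al., 2003). Without a bottleneck, Draxler et al. (2024) show that the critical points of the exact loss do not depend on $\beta$. Later work relates the method to variational autoencoders (Sorrenson et al., 2025) and compares gradient surrogates (Rafae & Landwehr, 2026). We know of no earlier determination of the optimal corrected loss over curved manifolds.

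**Manifolds with normal noise.** Noise in the normal spaces is a standard model in manifold and density estimation (Genovese et al., 2012; Horvat & Pfister, 2023). Those works assume such a decomposition, while we ask when one exists. Principal curves require only that the residual have conditional mean zero (Hastie & Stuetzle, 1989). They are saddle points of the reconstruction error (Duchamp & Stuetzle, 1996).

**Quantization.** A stack of parallel hyperplanes is a scalar quantizer. At high resolution it loses $\frac12\log(\pi e/6)\approx0.176$ nats because its residual is uniform (Gish & Pierce, 1968). Good lattices make the residual nearly Gaussian per coordinate by letting its dimension grow (Zamir & Feder, 1996). We keep the dimension of the residual fixed and use curvature instead.

**Eigenfunctions.** The Langevin operator underlies diffusion maps (Coifman & Lafon, 2006). An eigenfunction whose gradient has nearly constant length has a nearly Gaussian distribution (Nualart & Ortiz-Latorre, 2008; Meckes, 2009). Our construction starts from this idea, but needs the conditional law on each normal line. In the other direction, Bertrand & Fathi (2022) obtain near-integer eigenvalues from an approximate Gaussian factor when the spectral gap is almost extremal. Our third-moment argument extends the observation that Gamma limits occur only in Wiener chaoses of even order (Nourdin & Peccati, 2009).

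## 3 Background

**Notation.** The data has density $p$ on $\mathbb R^D$ and entropy $H(p)$. The encoder is $f:\mathbb R^D\to\mathbb R^d$, the decoder is $g$, and $k=D-d\ge1$ is the codimension. We write
$$\hat x=g(f(x)),\qquad r=x-\hat x,\qquad \lambda=2\beta,\qquad \Phi(v)=\tfrac12(v-1-\log v).$$
Expectations and norms $\|\cdot\|_j$ are taken under the data unless stated otherwise.

**The corrected loss.** Let $\operatorname{vol}A=\sqrt{\det AA^\top}$ and let $p_Z$ be standard normal. The loss of Sorrenson et al. (2024, Appendix B.2) is
$$\mathcal L=E\big[-\log p_Z(f(x))-\log\operatorname{vol}f'(x)+\beta|x-\hat x|^2\big].\tag{1}$$
We study this loss itself, and not the dynamics of its stop-gradient estimator.

**Nearest-point encoders.** The estimator was derived for reconstruction-optimal pairs, and (1) needs some such restriction. To see this, write $x=(y,t)\in\mathbb R^d\times\mathbb R^k$ and take
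$$g(z)=(z,0),\qquad f(x)=y+\varepsilon(1-\cos\omega t_1)e_1.$$
Then $f\circ g$ is the identity and $\operatorname{vol}f'=(1+\varepsilon^2\omega^2\sin^2\omega t_1)^{1/2}$. Hence $\mathcal L\to-\infty$ as $\omega\to\infty$, for every density with finite variance.

We therefore take $\hat x$ to be the nearest point to $x$ on the decoder manifold $M$. Here $M$ is any nonempty smooth $d$-dimensional submanifold without boundary that is closed as a subset of $\mathbb R^D$. Its curvature and topology are unrestricted. The decoder need only be a chart up to null sets, and we let the generated density $q$ range over all densities on $M$.

**The excess loss.** Let $\hat p$ be the density of $\hat x$, and let $\rho_\xi$ be the density of $r$ given $\hat x=\xi$. Let $\gamma$ be the density of $\mathcal N(0,I_k/\lambda)$ on the normal space. Appendix A shows that
$$\mathcal L=H(p)-\frac k2\log\frac\pi\beta+\mathrm{KL}(\hat p\,\|\,q)+\mathcal E_\lambda(M),\qquad \mathcal E_\lambda(M)=E\,\mathrm{KL}(\rho_{\hat x}\|\gamma).\tag{2}$$
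The first two terms do not depend on the model, and the third vanishes for $q=\hat p$. Minimizing the loss thus means finding
$$\mathcal E^*_\lambda=\inf_M\mathcal E_\lambda(M)\ge0 .$$

**The Langevin operator.** A smooth function is *tame* if it and each of its derivatives grow at most polynomially. We call $p=e^{-V}$ *$K$-regular* if $V$ is tame, $\nabla^2V\succeq-KI$, and $\operatorname{Var}u\le KE|\nabla u|^2$ for all $u$. Examples are Gaussians, and compactly supported distributions with added Gaussian noise (Bardet et al., 2018). Products of $K$-regular densities are $K$-regular. The Langevin operator is
$$L=\Delta-\nabla V\cdot\nabla,$$
and $\mathcal S(p)\subset[0,\infty)$ denotes the spectrum of $-L$ in $L^2(p)$.

## 4 The spectrum of the loss

The mechanism is easiest to see for a hypersurface with signed distance function $\psi$. Along a normal line, $L\psi$ is the logarithmic derivative of $\rho_\xi$. A Gaussian residual therefore means $L\psi=-\lambda\psi$, so the manifold should be the zero set of an eigenfunction. The theorems below make this heuristic precise, and Appendices B to E contain their proofs. In Sections 4.1 to 4.3, $\lambda$ lies in an arbitrary fixed interval $[1/\Lambda,\Lambda]$.

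### 4.1 A spectral obstruction

**Theorem 4.1.** *Let $p$ be $K$-regular. There is $c=c(K,k,\Lambda)>0$, independent of $D$, such that*
$$\mathcal E^*_\lambda\ge c\,\operatorname{dist}(2\lambda,\mathcal S(p))^4.$$
*If $k=1$, then also $\mathcal E^*_\lambda\ge c\,\operatorname{dist}(\lambda,\mathcal S(p))^4$.*

### 4.2 A converse for independent blocks

Suppose the data consists of $N$ independent blocks, each with a $K$-regular density $p$ on $\mathbb R^\ell$. Then $\mathcal E^*_\lambda$ is nonincreasing in $N$, because $M$ and $M\times\mathbb R^\ell$ have the same excess. Call its limit $\mathcal E^\infty_\lambda$. Let $\mathcal S_\infty$ be the set of finite sums of elements of $\mathcal S(p)$, which is the spectrum for infinitely many blocks.

**Theorem 4.2.** *For $k=1$,*
$$\mathcal E^\infty_\lambda=0\iff\lambda\in\mathcal S_\infty .$$
*For every $k$, the condition $\lambda\in\mathcal S_\infty$ is sufficient for $\mathcal E^\infty_\lambda=0$, and $2\lambda\in\mathcal S_\infty$ is necessary.*

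The manifolds are level sets of $\sum_i\phi(x_i)$, where $\phi$ is an approximate eigenfunction, and products of $k$ such level sets.

### 4.3 Gaussian data

Now let each block be $\mathcal N(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_\ell^2))$, so that $D=\ell N$, and assume $N>k$. Put
$$s_j=\sigma_j^{-2},\qquad\mathcal S_1=\{s_1,\dots,s_\ell\},\qquad\mathcal S=\Big\{\sum_jm_js_j:m_j\in\mathbb Z_{\ge0}\Big\}.$$
The set $\mathcal S$ is the spectrum, and products of Hermite polynomials form an eigenbasis. In our notation, the linear theorem of Sorrenson et al. says that the best subspace has excess
$$k\min_{s\in\mathcal S_1}\Phi(\lambda/s)\asymp\operatorname{dist}(\lambda,\mathcal S_1)^2.\tag{3}$$

**Theorem 4.3.** *With constants depending only on $k$, $\Lambda$ and $\sigma_1,\dots,\sigma_\ell$, the following hold.*

*(i) In every codimension $k$,*
$$\mathcal E^*_\lambda\asymp\operatorname{dist}(\lambda,\mathcal S)^2+\frac{\operatorname{dist}(\lambda,\mathcal S_1)^2}{D}.$$

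*(ii) Let $k=1$ and $\mathcal E_\lambda(M)\le1$, and let $s$ be a point of $\mathcal S$ nearest to $\lambda$. Then the signed distance to $M$ lies within $C\mathcal E_\lambda(M)^{1/4}$, in $L^2$, of the eigenspace of $s$.*

*(iii) For $k=1$ and $0\ne s\in\mathcal S$, we have $\mathcal E^\infty_\lambda=(1+o(1))\,\Phi(\lambda/s)$ as $\lambda\to s$.*

*(iv) If $\lambda\le\min_js_j$, the best subspace is optimal among all manifolds.*

Comparing (iii) with (3), a hypersurface model behaves near each eigenvalue $s$ as if the data had an additional coordinate of variance $1/s$.

### 4.4 Arbitrary data at large weights

Without independence we lose the exact characterization. We can still show that the cost of missing the spectrum fades as $\beta$ grows.

**Theorem 4.4.** *There is a universal $C$ such that, for $D\ge Ck$, every $\lambda>0$ and every smooth positive density $p$,*
$$\mathcal E^*_\lambda\le C\Big(\frac{k^2}D+\frac{k\,E|\nabla\log p|^2}{\lambda D}\Big).$$
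*The bound holds on average for a random translate of a periodic manifold that does not depend on $p$.*

If Gaussian noise of variance $\sigma^2$ has been added to the data, then $E|\nabla\log p|^2\le D/\sigma^2$. The excess is then small whenever $k^2\ll D$ and $\beta\sigma^2\gg k$.

## 5 Examples

**Isotropic data.** For $\mathcal N(0,I_D)$ and $k=1$, Theorem 4.3 gives the following picture.

| $2\beta$ | Excess of the best hyperplane | Optimal excess | Order attained by a level set of |
|---|---|---|---|
| $1$ | $0$ | $0$ | $\sum x_i$ |
| $3/2$ | $0.047$ | $\asymp1$ | $\sum x_i$ |
| $2$ | $0.153$ | $\asymp1/D$ | $\sum(x_i^2-1)$ |
| $3$ | $0.451$ | $\asymp1/D$ | $\sum(x_i^3-3x_i)$ |
| $4$ | $0.807$ | $\asymp1/D$ | $\sum(x_i^4-6x_i^2+3)$ |

These manifolds differ from the sharply curved ones that break the uncorrected loss. At a typical projected point, all their principal curvatures tend to zero (Appendix C, Step 2).

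**Data that has a manifold.** Take $d$ signal coordinates of variance $1$ and $k$ noise coordinates of variance $1/m$, all independent and Gaussian, with $m\ge2$ a fixed integer. At the matched weight $2\beta=m$, the signal subspace has excess zero. Theorem 4.3, applied to the signal alone, gives a manifold $M'\subset\mathbb R^d$ of codimension $k$ with excess $O(1/d)$. The model with manifold $M'\times\mathbb R^k$ keeps every noise coordinate, yet its loss is within $O(1/d)$ of the true model's.

## 6 Conclusion

We have shown that the corrected injective flow loss detects the spectrum of the data. Specifically, i) a near-perfect fit forces $\beta$ to match the spectrum, ii) eigenfunctions produce such fits in high dimension, and iii) for Gaussian data the two bounds agree up to constants. In small codimension, a loss close to the entropy bound is therefore not evidence that the data was generated from the learned manifold.

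Our results concern the population loss with nearest-point encoders, and the sharp bounds are for fixed codimension. We do not determine the dependence on $k$, so the regime $d\ll D$ used for images remains open. For non-Gaussian blocks and $k\ge2$, we also leave a gap between the necessary and sufficient conditions of Theorem 4.2.

## A Decomposition of the loss

For $\xi\in M$, the *cell* $C_\xi$ is the set of normal vectors $r$ at $\xi$ with $\operatorname{dist}(\xi+r,M)=|r|$. It is convex, since it is cut out by the inequalities $2r\cdot(y-\xi)\le|y-\xi|^2$ for $y\in M$.

Let $W_r$ be the shape operator, which is linear in $r$. The map $(\xi,r)\mapsto\xi+r$ has Jacobian $J_\xi(r)=\det(I-W_r)$, and $I-W_r\succeq0$ on the cell (see Heintze & Karcher, 1978). Almost every point has a unique nearest point on $M$, so the area formula gives
$$\hat p(\xi)\,\rho_\xi(r)=p(\xi+r)\,J_\xi(r)\,1_{C_\xi}(r).\tag{4}$$

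At almost every $x$, the derivative of $x\mapsto\hat x$ is the projection onto the tangent space followed by $(I-W_r)^{-1}$. Hence $p_Z(f(x))\operatorname{vol}f'(x)=q(\hat x)/J_{\hat x}(r)$. Substituting this and (4) into (1) gives
$$\mathcal L=H(p)+\mathrm{KL}(\hat p\|q)+E[\log\rho_{\hat x}(r)+\beta|r|^2].$$
This is (2), because $-\log\gamma(r)=\beta|r|^2+\frac k2\log(\pi/\beta)$.

The cells and Jacobians of a product manifold are products. For independent groups of coordinates, the excess of a product is therefore the sum of the excesses.

We use the following standard facts (Bakry et al., 2014). The first three concern a $K$-regular density.

- **(F1)** $L$ is essentially self-adjoint on $C_c^\infty$, with form domain $H^1(p)$. The operator $T=e^L$ contracts every $L^j(p)$. For $u\in H^1(p)$, the function $Tu$ is smooth and $|\nabla Tu|\le e^KT|\nabla u|$.
- **(F2)** Every 1-Lipschitz $u$ satisfies $\|u-Eu\|_j\le C(K,j)$.
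- **(F3)** For tame $\phi$, $E(L\phi)^2=E\|\nabla^2\phi\|_F^2+E\,\nabla^2V(\nabla\phi,\nabla\phi)$.
- **(F4)** A density $e^{-U}$ on an interval with $U''\ge a>0$ satisfies the log-Sobolev inequality $\operatorname{Ent}(v^2)\le\frac2a\int v'^2e^{-U}$. Log-Sobolev inequalities tensorize.

## B The spectral obstruction

In this appendix $p$ is $K$-regular, $\mathcal E=\mathcal E_\lambda(M)\le1$, and constants depend only on $K,k,\Lambda$. Let $P$ be the law of $(\hat x,r)$. Let $Q$ have the same first marginal, with the residual drawn from $\gamma$. Then $\mathrm{KL}(P\|Q)=\mathcal E$.

**Lemma B.1.** *We have $\|r\|_j\le C_j$ for all $j$. If $|w(\xi,r)|\le B(\xi)(1+|r|)^j$, then*
$$|E_Pw-E_Qw|\le\sqrt{2\mathcal E\,(E_Pw^2+E_Qw^2)}\le C_j\|B(\hat x)\|_4\sqrt{\mathcal E}.\tag{5}$$

*Proof.* The entropy inequality gives
$$\tfrac\lambda4E_P|r|^2\le\mathcal E+\log E_Qe^{\lambda|r|^2/4}\le1+\tfrac k2\log2.$$
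Since $|r|=\operatorname{dist}(x,M)$ is 1-Lipschitz, (F2) bounds all its moments. The first inequality in (5) follows from Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. The second follows from Cauchy–Schwarz and the moment bounds. ∎

We use two pairs $(\psi,\mu)$ of a function and a candidate eigenvalue:

- For any $k$, take $\psi=|r|^2-k/\lambda$ and $\mu=2\lambda$.
- For $k=1$, take the signed distance $\psi=r\cdot n(\hat x)$ and $\mu=\lambda$. The parity of the number of crossings divides the complement of a closed hypersurface into two sides (cf. Samelson, 1969). We let the unit normal $n$ point into one of them, which makes $\psi$ 1-Lipschitz.

As a function of $x$, $\psi$ lies in $H^1(p)$, and its gradient is almost everywhere the normal vector $\nabla_r\psi$. As a function of $r$, it satisfies
$$\Delta_r\psi-\lambda r\cdot\nabla_r\psi=-\mu\psi.\tag{6}$$
Let $\nu$ be the spectral measure of $\psi$ for $-L$. It is supported on $\mathcal S(p)$ and has total mass $E\psi^2$.

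**Lemma B.2.** *For every $a\in[0,1]$,*
$$\Big|\int(s-\mu)(a-e^{-s})\,d\nu(s)\Big|\le C\sqrt{\mathcal E}.$$

*Proof.* On the whole normal bundle, define
$$U(\xi,r)=a\psi(r)-(T\psi)(\xi+r),\qquad w=\nabla_r\psi\cdot\nabla_rU-\mu\psi U.$$

We first bound $w$. Let $b=T(1+2\operatorname{dist}(\cdot,M))\ge1$. By (F1), $|\nabla T\psi|\le e^Kb$ and $|\nabla b|\le2e^K$. Hence $B=|T\psi|+b$ satisfies
$$B(y)\le CB(y')(1+|y-y'|)^2\quad\text{for all }y,y'.$$
This gives $|w|\le CB(\xi)(1+|r|)^4$. It also gives $B(\hat x)\le CB(x)(1+|r|)^2$, so all moments of $B(\hat x)$ are bounded, by (F1) and Lemma B.1.

By (6) and Gaussian integration by parts in $r$, we have $E_Qw=0$. Under $P$, the function $U$ equals $u(x)$ with $u=a\psi-T\psi$, so
$$E_Pw=E[\nabla\psi\cdot\nabla u-\mu\psi u]=\int(s-\mu)(a-e^{-s})\,d\nu(s).$$
Now apply (5). ∎

**Proof of Theorem 4.1.** Since $0\in\mathcal S(p)$, both distances are at most $2\Lambda$. We may therefore assume that $\mathcal E$ is below a small constant. For $a=e^{-\mu}$, the integrand in Lemma B.2 is at least $c\min((s-\mu)^2,1)$. Hence
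$$\int\min((s-\mu)^2,1)\,d\nu(s)\le C\sqrt{\mathcal E}.\tag{7}$$
By (5), the mass of $\nu$ is $E_Q\psi^2+O(\sqrt{\mathcal E})\ge c$. Thus $\operatorname{dist}(\mu,\mathcal S(p))^2\le C\sqrt{\mathcal E}$. ∎

## C Manifolds from eigenfunctions

**Lemma C.1.** *Let $p=e^{-V}$ be $K$-regular on $\mathbb R^\ell$, and let $\phi$ be tame with $E\phi=0$ and $E|\nabla\phi|^2=1$. For all large $N$, some level set $M$ of $\sum_{i\le N}\phi(x_i)$ is a smooth hypersurface which, for the data $p^{\otimes N}$, satisfies*
$$\mathcal E_\lambda(M)\le\frac2\lambda E(L\phi+\lambda\phi)^2+\frac{C(p,\phi,\Lambda)}N.$$

*Proof.* Write $V_N=\sum_iV(x_i)$. Call a quantity *negligible* if it decays faster than every power of $N$.

*Step 1: the level set and a cutoff.* Let
$$F=N^{-1/2}\sum_i\phi(x_i)-c_N,\qquad M=\{F=0\},\qquad c_N\in[0,1/N].$$
The average of $E\log_+^2(1/|F|)$ over uniform $c_N$ is at most $C\log^2N$. By Sard's theorem we can fix a regular value $c_N$ for which such a bound holds.

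Put $R=N^\eta$ for a small $\eta\in(0,1/10)$, and let
$$G=\{x:\max_i|x_i|\le R,\ |F(x)|\le R,\ |\nabla F(x)|\ge3/4\}.$$
For $\eta$ small enough, tameness gives the following bounds on the ball of radius $8R$ around any $x\in G$:
$$\|\nabla^2F\|_{\rm op}\le N^{-1/3},\qquad|\nabla_{x_i}F|\le N^{-1/3},\qquad|\nabla F|\ge1/2.\tag{8}$$

Let $\chi$ be a product of piecewise linear cutoffs of the three quantities defining $G$. We choose it with values in $[0,1]$, supported in $G$, and equal to $1$ where $\max_i|x_i|\le R/2$, $|F|\le R/2$ and $|\nabla F|\ge7/8$. It is $N$-Lipschitz.

For tame $u$, all moments of $N^{-1/2}\sum_i(u(x_i)-Eu)$ are bounded uniformly in $N$, by (F2) and the Marcinkiewicz–Zygmund inequality. By Markov's inequality, $\Pr(\chi<1)$ is negligible.

*Step 2: the cells are long.* Let $x\in G$. Following the gradient of $F$ and using (8), we reach $M$ within distance $2|F(x)|\le2R$. Let $\xi$ be any nearest point, and write
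$$\kappa=|\nabla F(\xi)|,\qquad n=\nabla F(\xi)/\kappa,\qquad x=\xi+tn,\qquad |t|\le2|F(x)|.$$
For $y\in M$ with $|y-\xi|\le6R$, Taylor's formula gives $|n\cdot(y-\xi)|\le N^{-1/3}|y-\xi|^2$. Hence the open balls of radius $3R$ centered at $\xi\pm3Rn$ avoid $M$, and $C_\xi\supset[-3R,3R]\,n$. It follows that on every cell, $\chi$ has compact support in the interior.

Let $A$ be the compression of $\nabla^2F(\xi)/\kappa$ to the tangent space. Then $J_\xi(tn)=\det(I+tA)$ and $\|A\|_{\rm op}\le2N^{-1/3}$.

*Step 3: the score along a cell.* Write $Y=O_*(\varepsilon)$ if $\|Y1_G\|_j\le C_j\varepsilon$ for every $j$. Thus $t=O_*(1)$. On $G$,
$$x_i-\xi_i=\frac{t\,\nabla\phi(\xi_i)}{\kappa\sqrt N},$$
and this vector has length at most $1$ by (8). So a tame function is bounded on the segment $[\xi_i,x_i]$ by a polynomial in $|x_i|$. For tame $u$, first-order Taylor expansion and Step 1 give
$$\frac1N\sum_iu(\xi_i)=Eu+O_*(N^{-1/2}).\tag{9}$$
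In particular $\kappa=1+O_*(N^{-1/2})$. Second-order expansion then gives
$$\frac1{\sqrt N}\sum_i\big(u(x_i)-u(\xi_i)\big)=t\,E[\nabla\phi\cdot\nabla u]+O_*(N^{-1/2}).$$
Take $u=\phi$ and $u=L\phi$, and use $E[\nabla\phi\cdot\nabla L\phi]=-E(L\phi)^2$. We obtain
$$t=F(x)+O_*(N^{-1/2}),\qquad LF(\xi)=LF(x)+t\,E(L\phi)^2+O_*(N^{-1/2}).\tag{10}$$
Here $LF(x)=O_*(1)$, because $EL\phi=0$.

Differentiating the logarithm of (4) in $t$ gives
$$(\log\rho_\xi)'(t)=\big[\operatorname{tr}A-n\cdot\nabla V_N(\xi)\big]-t\operatorname{tr}\big[A^2(I+tA)^{-1}\big]-n\cdot\big[\nabla V_N(x)-\nabla V_N(\xi)\big].$$
By (9), both $|\nabla^2F(\xi)n|$ and $\operatorname{tr}|\nabla^2F(\xi)|^3$ are $O_*(N^{-1/2})$. Also $\|tA\|_{\rm op}\le1/2$ on $G$. Up to errors $O_*(N^{-1/2})$, the three terms are therefore as follows.

- The first equals $(LF(\xi)-n^\top\nabla^2F(\xi)n)/\kappa$, which is $LF(\xi)$.
- The second is $-t\,E\|\nabla^2\phi\|_F^2$, by (9).
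- The third is $-t\,E\,\nabla^2V(\nabla\phi,\nabla\phi)$, by Taylor expansion and (9).

By (10) and (F3), the multiples of $t$ cancel, leaving $LF(x)$. With $h=\log(\rho_\xi/\gamma)$ we conclude that
$$h'(t)=N^{-1/2}\sum_i(L\phi+\lambda\phi)(x_i)+O_*(N^{-1/2}).$$
The summands are independent and centered, so
$$E[1_Gh'^2]\le2E(L\phi+\lambda\phi)^2+C/N.\tag{11}$$

*Step 4: from the score to the divergence.* On each cell, apply (F4) for $\gamma$ to $v=\chi e^{h/2}$, extended by zero. Step 2 shows that this function is Lipschitz. Since $\int v^2\gamma\le1$, we have $\int v^2\log(v^2)\,\gamma\le\operatorname{Ent}(v^2)$. Averaging over cells gives
$$E[\chi^2h]\le\frac1\lambda E[\chi^2h'^2]+\frac4\lambda E\chi'^2+E[\chi^2\log\chi^{-2}].\tag{12}$$
The last two terms are negligible, since their integrands are at most $N^2$ and vanish almost everywhere on $\{\chi=1\}$.

*Step 5: the remaining event.* Let $x=\xi+tn$ be any point of a cell and let $\theta\in[1/2,1]$. Since $I+\theta tA\succeq\theta(I+tA)\succeq0$, we have $J_\xi(\theta tn)\ge2^{-D}J_\xi(tn)$. The integral of $\rho_\xi$ between $t/2$ and $t$ is at most $1$, so
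$$h(t)\le C+D\log2+\log(1/|t|)+\operatorname{osc}_{[\xi,x]}V_N+\lambda t^2/2.$$
By Step 2, $M$ contains a point of norm at most $N$, so $|t|\le|x|+N$. Tameness then gives $|F(x)|\le|t|(N+|x|)^C$ and $\operatorname{osc}_{[\xi,x]}V_N\le(N+|x|)^C$. By the choice of $c_N$, it follows that $\|h_+\|_2\le N^C$.

By Cauchy–Schwarz, $E[(1-\chi^2)h_+]$ is negligible. Together with (11) and (12), this bounds $\mathcal E_\lambda(M)=Eh$ as claimed. ∎

**Proof of Theorem 4.2.** The spectrum for $N$ blocks is the $N$-fold sumset of $\mathcal S(p)$. Nonzero elements of $\mathcal S(p)$ are at least $1/K$, so on bounded intervals these sumsets stabilize. Hence $\mathcal S_\infty$ is closed, and Theorem 4.1 gives both necessary conditions.

Conversely, let $\lambda\in\mathcal S(p^{\otimes m})$. By (F1), for every $\varepsilon>0$ there is $\phi\in C_c^\infty(\mathbb R^{\ell m})$ with $\|\phi\|_2=1$ and $\|L\phi+\lambda\phi\|_2\le\varepsilon$. Then $E|\nabla\phi|^2\ge\lambda-\varepsilon$, and centering $\phi$ does not increase $\|L\phi+\lambda\phi\|_2$. Center and normalize $\phi$, apply Lemma C.1 on $k$ disjoint groups of blocks, and take the product. This gives $\mathcal E^\infty_\lambda\le Ck\varepsilon^2$ for all small $\varepsilon$. ∎

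## D Gaussian data

We prove Theorem 4.3, keeping the notation of Appendix B. The set $\mathcal S$ is locally finite and does not depend on $N$.

**Upper bound in (i).** Let $s\in\mathcal S$ be nearest to $\lambda$. If $s\in\mathcal S_1\cup\{0\}$, or if $N$ is bounded, the subspace in (3) suffices.

Otherwise $\operatorname{dist}(\lambda,\mathcal S_1)\ge c$. Write $s=\sum_jm_js_j$ and let $\phi$ be the normalized Hermite product $\prod_j\mathrm{He}_{m_j}(y_j/\sigma_j)$, so that $L\phi=-s\phi$. Lemma C.1 on $k$ groups of blocks gives excess at most $C(\lambda-s)^2+C/N$. Only finitely many values of $s$ occur, so the constant is uniform.

**First lower bound in (i), and (ii).** Let $s_0\in\mathcal S$ be nearest to $\mu$, and let $\psi_0$ be the projection of $\psi$ onto its eigenspace. Every other point of $\mathcal S$ is at distance at least $c$ from $\mu$. So (7) gives
$$\|\psi-\psi_0\|_2^2=\nu(\mathcal S\setminus\{s_0\})\le C\sqrt{\mathcal E}.\tag{13}$$
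For the signed distance this is (ii).

For (i), take $\psi=|r|^2-k/\lambda$ and $\mu=2\lambda$. We may assume that $\mathcal E$ is below a small constant, so that $\nu(\{s_0\})\ge c$. Use Lemma B.2 with $a=0$, and bound the contribution of $\mathcal S\setminus\{s_0\}$ by (13). This gives
$$|s_0-2\lambda|\le C\sqrt{\mathcal E}.\tag{14}$$

It remains to show that $s_0/2\in\mathcal S$. The polynomial $\psi_0$ has bounded degree, so Gaussian hypercontractivity gives $\|\psi_0\|_4\le C$ (Janson, 1997). By (13) and (5),
$$E\psi_0^3=E_P\psi^3+O(\mathcal E^{1/4})=E_Q\psi^3+O(\mathcal E^{1/4})=8k/\lambda^3+O(\mathcal E^{1/4})\ne0.$$
Expanding $\psi_0$ in Hermite products, we find multi-indices $\alpha,\alpha',\alpha''$, each with eigenvalue $s_0$, such that $E[\mathrm{He}_\alpha\mathrm{He}_{\alpha'}\mathrm{He}_{\alpha''}]\ne0$.

In one variable, $\mathrm{He}_a\mathrm{He}_b$ is a combination of the polynomials $\mathrm{He}_{a+b-2j}$ with $j\ge0$. Hence $(\alpha+\alpha'-\alpha'')/2$ has nonnegative integer entries. Its eigenvalue is $s_0/2$, so $s_0/2\in\mathcal S$. By (14), $\mathcal E\ge c\operatorname{dist}(\lambda,\mathcal S)^2$.

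**Second lower bound in (i).** Again we may assume $\mathcal E\le1$. Let $\Pi_j$ project onto the $j$-th coordinate of all $N$ blocks. With $x=\xi+r$ and $\psi=|r|^2-k/\lambda$, put
$$w=2r\cdot\Pi_jx-\psi\,(s_j|\Pi_jx|^2-N).$$
Gaussian integration by parts for the vector field $\psi\,\Pi_jx$ gives $E_Pw=0$.

Let $\tau_j$ be the expected trace of $\Pi_j$ on the normal space at $\hat x$. Under $Q$, the terms odd in $r$ vanish and $\psi$ has conditional mean zero. Hence
$$E_Qw=\frac{2\tau_j}\lambda-\frac{2s_j\tau_j}{\lambda^2}=\frac{2\tau_j}{\lambda^2}(\lambda-s_j).$$

Let $B(y)=1+|\Pi_jy|+\big|s_j|\Pi_jy|^2-N\big|$. Then $|w|\le CB(\xi)(1+|r|)^4$. Also $B(\hat x)\le CB(x)(1+|r|)^2$ and $\|B(x)\|_8\le C\sqrt N$. So (5) gives
$$\tau_j|\lambda-s_j|\le C\sqrt{N\mathcal E}.$$
Since $\sum_j\tau_j=k$, some $\tau_j$ is at least $k/\ell$. Therefore $\mathcal E\ge c\operatorname{dist}(\lambda,\mathcal S_1)^2/N$, which completes (i).

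**Proof of (iii).** Let $\psi$ be the signed distance and $\delta=|\lambda-s|$. By the definition of the excess,
$$\mathcal E_\lambda(M)-\mathcal E_s(M)=\tfrac12\log(s/\lambda)+\tfrac12(\lambda-s)E\psi^2.\tag{15}$$
By (i), there are manifolds with $\mathcal E_s\to0$ as $N\to\infty$. Along them $E\psi^2\to1/s$ by (5), so $\mathcal E^\infty_\lambda\le\Phi(\lambda/s)$.

For the lower bound we may assume $\mathcal E_\lambda(M)\le\Phi(\lambda/s)\le C\delta^2$. Then $E\psi^2=1/\lambda+O(\delta)$ by (5), and (15) gives $\mathcal E_s(M)\le C\delta^2$.

Take $Q$, $u$ and $w$ as in the proof of Lemma B.2, with $s$ in place of $\lambda$ and $a=e^{-s}$. Since $s$ is isolated in $\mathcal S$,
$$C\delta\ge E_Pw\ge c\int|s'-s|\,d\nu(s')\ge c'E(u^2+|\nabla u|^2).$$
It follows that
$$E_Pw^2\le2E|\nabla u|^2+2s^2\|u\|_2\|\psi^2u\|_2\le C\sqrt\delta.$$
Applying (5) to $w^2$ gives $E_Qw^2\le C\sqrt\delta$ as well. The first inequality in (5) now improves the bound on $E_Pw$ to $C\delta^{5/4}$. Since $|\nabla\psi|=1$ almost everywhere,
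$$|1-sE\psi^2|=\Big|\int(s'-s)\,d\nu(s')\Big|\le C\delta^{5/4}.$$
The Gaussian maximizes entropy at a given second moment, and $\Phi$ is convex. Hence
$$\mathcal E_\lambda(M)\ge\Phi(\lambda E\psi^2)=\Phi(\lambda/s)+O(\delta^{9/4}),$$
uniformly in $N$.

**Proof of (iv).** Let $s=\min_js_j$. Cells are convex, and $\log\det(I-W_r)$ is concave on them. By (4), every $\rho_\xi$ is therefore $s$-strongly log-concave. The Brascamp–Lieb inequality shows that the eigenvalues $v_i$ of its covariance are at most $1/s$. Since $\Phi$ decreases on $(0,1]$, the maximum entropy bound gives
$$\mathrm{KL}(\rho_\xi\|\gamma)\ge\sum_{i=1}^k\Phi(\lambda v_i)\ge k\Phi(\lambda/s).$$
The subspace in (3) attains this value. ∎

## E Arbitrary data

We prove Theorem 4.4. By scaling, assume $\lambda=1$.

**A periodic hypersurface.** The proof of Lemma C.1 also applies to the uniform distribution on $(\mathbb R/2\pi\mathbb Z)^N$, with $V=0$ and $\phi=\sqrt2\cos$. The condition on $\max_i|x_i|$ is then unnecessary. Since $\phi''+\phi=0$, we obtain a periodic hypersurface in $\mathbb R^N$ whose cell densities $\rho^0_\xi\propto J_\xi1_{C_\xi}$ satisfy
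$$E\log(\rho^0/\gamma)\le C/N.\tag{16}$$
The expectation is over a uniform point of the torus. The hypersurface is invariant under permutations and sign changes of the coordinates, and by periodicity its cells lie in $|t|\le\pi\sqrt N$.

Each $\rho^0_\xi$ satisfies a log-Sobolev inequality, with a constant $b(\xi)$ chosen as follows.

- If $\kappa\ge1/2$ and $\operatorname{tr}A^2\ge1/2$, then $\|tA\|_{\rm op}\le C$ on the cell. So $-(\log\rho^0_\xi)''=\operatorname{tr}[A^2(I+tA)^{-2}]\ge c$, and (F4) allows $b=C$.
- Otherwise take $b=CN$. This is valid because a log-concave density on an interval has log-Sobolev constant at most a universal multiple of the squared length (Bobkov, 1999).

By Step 3 of Lemma C.1, $\operatorname{tr}A^2=1+O_*(N^{-1/2})$, so the second case has probability $O(1/N)$. Thus $Eb\le C$, and symmetry gives
$$E[b\,nn^\top]=\frac{Eb}N\,I\preceq\frac CN\,I.\tag{17}$$

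**A random translate.** Split the coordinates into $k$ groups, each of size at least $\lfloor D/k\rfloor$. Take the product of the $k$ periodic hypersurfaces, and translate it by a uniform $\theta\in[0,2\pi)^D$. Then $y=x-\theta$ modulo $2\pi$ is uniform and independent of $x\sim p$. With $\rho^0$ now the product of the $k$ cell densities, write
$$\log(\rho/\gamma)=\log(\rho^0/\gamma)+\log(\rho/\rho^0).$$

The first term depends only on $y$, and by (16) its mean is at most $Ck^2/D$.

By (4), $\rho/\rho^0$ is proportional to $p$ on each cell. The tensorized log-Sobolev inequality therefore bounds the mean of the second term by
$$C\sum_{j=1}^kE\big[b_j\,(n_j\cdot\nabla\log p(x))^2\big].$$
Here $b_j$ and $n_j$ depend only on $y$, and $n_j$ is supported on the $j$-th group of coordinates. By independence and (17), the sum is at most $(Ck/D)\,E|\nabla\log p|^2$. Adding the two bounds proves the theorem. ∎
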